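\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Stale caches in orthogonalization-free spectral embedding:\\
a sharp refresh threshold and phantom eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

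\begin{document}
\maketitle

\begin{abstract}
A network that learns a spectral embedding needs the Gram matrix of its outputs over the whole dataset. The neighbor evaluation scheme of SpecNet2 (Chen, Li and Cheng, 2022) reads this matrix from a cache that is only partly refreshed at each step. We ask how stale the cache may be, and what is computed when it is too stale. For a linear output layer on whitened features, the small-step limit of the scheme is $\dot\theta=A\theta-\theta G$, $\dot G=r(\theta^\top\theta-G)$, where $r$ is the refresh rate. We prove that this flow reaches a global minimizer from almost every initialization if and only if $r\ge\lambda_1-\lambda_K$, the spread of the $K$ wanted eigenvalues of $A$. The threshold arises because the cache creates phantom eigenvalues $\lambda_i-r,\lambda_i-2r,\dots$ that compete with the true ones for the $K$ outputs. This gives an exact formula for the number of eigenvectors that survive a large generic initialization. From almost every fixed initialization, slow enough refresh makes the embedding collapse to rank one. The cached Gram matrix keeps full rank, and its eigenvalues converge to scaled zeros of a Laguerre polynomial.
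\end{abstract}

\section{Introduction}

Spectral embedding describes each point of a dataset by the values of a few leading eigenvectors of a graph operator. Letting a neural network produce these values extends the embedding to new points and allows mini-batch training~\cite{spectralnet}. The difficulty is that the $K$ outputs must be kept linearly independent, and this is a property of the whole dataset. SpecNet2~\cite{specnet2} uses a quartic objective for this purpose in place of an orthogonalization layer. Its gradient still contains the Gram matrix of all $n$ outputs. The \emph{neighbor evaluation scheme} of~\cite{specnet2} therefore keeps a cache of past outputs and refreshes only the graph neighbors of the current batch.

When the outputs are free variables the cache is exact, and the global convergence theorem of~\cite{specnet2} concerns this case. When the outputs share weights, each step changes all of them and the cache goes stale. The gradient is then only approximate \cite[Remark~3]{specnet2}. \emph{How stale may the cache be, and what does the scheme compute beyond that point?}

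We answer this for the simplest parametrization with shared weights, a linear output layer on whitened features. We work in the small-step limit, with all vertices refreshed at the same rate $r$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the problem. The results are the following.

\begin{itemize}
\item If $r\ge\lambda_1-\lambda_K$, training converges exponentially to a global minimizer from every initialization whose leading $K\times K$ block is invertible. For each smaller $r$, an open set of initializations loses rank in the limit. Linearization does not detect this threshold, since the minimizers stay locally stable down to $r=(\lambda_1-\lambda_K)^2/(\lambda_1+\lambda_K)$.

\item For every $r$, the scheme performs subspace iteration on a larger, time-dependent matrix with the constant eigenvalues $\lambda_i-jr$, $0\le j<K$. From a large generic initialization it selects the $K$ largest of these. Barring ties, exactly the first
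\begin{equation}\label{eq:kstar}
k_\star(r)=\max\Big\{k:\ \sum_{i<k}\Big\lceil\frac{\lambda_i-\lambda_k}{r}\Big\rceil<K\Big\}
\end{equation}
eigenvectors survive. The cached Gram matrix remains uniformly positive definite, so its rank does not reveal the loss.

\item If $\lambda_1>\lambda_2$, almost every fixed initialization collapses to rank one once $r$ is small enough. The limiting dynamics is a Toda lattice with friction, and we find its equilibrium explicitly.
\end{itemize}

Section~\ref{sec:background} recalls the scheme and related work, and Section~\ref{sec:flow} derives the limiting flow. The results are stated in Section~\ref{sec:theory} and illustrated in Section~\ref{sec:examples}. Section~\ref{sec:discussion} discusses their scope, and Section~\ref{sec:proofs} contains the proofs.

\section{Background}\label{sec:background}

\subsection{Summary of the neighbor evaluation scheme}

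Let $W\in\R^{n\times n}$ be a symmetric affinity matrix with nonnegative entries, and let $D$ be its degree matrix, assumed positive definite. The objective analyzed in~\cite{specnet2} is
\[
f_2(Y)=\frac1{n^2}\tr\Big(-2Y^\top WY+\frac1{n^2}(Y^\top DY)^2\Big),\qquad Y\in\R^{n\times K}.
\]
Here $Y=Y(\theta)$ is the output of a network. The scheme stores a cache $\hat Y$, initially equal to $Y$. One step draws a batch $\cB$, finds its neighborhood $\cN=\{j:W_{ij}\neq0\text{ for some }i\in\cB\}$, and overwrites $\hat Y_\cN$ by $Y_\cN$. It then back-propagates
\begin{equation}\label{eq:scheme}
-\frac4n\big(W_{\cB,\cN}Y_\cN-D_\cB Y_\cB G\big),\qquad G=\frac1{n^2}\hat Y^\top D\hat Y,
\end{equation}
through $Y_\cB(\theta)$. We consider plain gradient steps of size $\alpha$, with independent uniformly random batches of size $b$.

Throughout, $\norm\cdot$ and $\ip\cdot\cdot$ are the Frobenius norm and inner product, $[M,N]=MN-NM$, and $M_i$ is the $i$-th row of $M$. The matrix of $d\times d$ minors of $M$ is $\wedge^dM$.

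\subsection{Other related works}

With an exact Gram matrix, the landscape of $f_2$ and its minimization are well understood~\cite{lilu,specnet2,snn}, as are related flows such as Oja's~\cite{yan}. Moving averages of a Gram matrix are used in spectral inference networks~\cite{spin} and in self-supervised learning~\cite{tico}. General results on compositional and minimax optimization~\cite{scgd,gda} give approximate stationary points when the averaged variable moves sufficiently fast. They do not locate a threshold or describe what happens below it. Wang, Hu and Wai~\cite{grassia} prove linear convergence, within a basin, for an eigensolver with stale cached gradients. Their method orthonormalizes at every step, so its rank cannot drop.

The closest analyses concern the Hebbian/anti-Hebbian network, a different descent--ascent flow for the principal subspace. Pehlevan, Sengupta and Chklovskii~\cite{psc} determined its local stability as a function of the ratio of time scales, and Lemma~\ref{lem:local} is the analogous computation here. Its global behavior was studied for separated time scales in~\cite{cbr}. Lipshutz and Lipshutz~\cite{lip} proved almost global convergence at one special ratio. We know of no earlier determination of the exact range of global convergence for the flow studied here, or of the rank that remains outside that range.

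Several of our tools are classical. For $K=1$ the flow reduces to the logistic equation with an exponential delay kernel~\cite{macdonald}, and our Lyapunov function extends the Volterra function for that equation. We also use the differential equation for a triangular factor~\cite{dieci}, compound matrices~\cite{muldowney}, average Lyapunov functions from persistence theory~\cite{hutson,schreiber}, and the link between Jacobi matrices and the Toda lattice~\cite{flaschka,dnt}.

\section{The cache flow}\label{sec:flow}

Let $Y=F\theta$, where $F\in\R^{n\times m}$ holds fixed features and $\theta\in\R^{m\times K}$ is trained. We assume that the features are whitened, $F^\top DF=n^2I$, and put $A=n^{-2}F^\top WF$. Then
\[
f(\theta):=f_2(F\theta)=\tr\big(-2\theta^\top A\theta+(\theta^\top\theta)^2\big).
\]
The eigenvalues of $A$ are the Ritz values of the pencil $(W,D)$ on the span of the features. Let $h=4\alpha b$, and let $p_j$ be the probability that $j\in\cN$. The \emph{cache flow} is
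\begin{equation}\label{eq:flow}
\dot\theta=A\theta-\theta G,\qquad \dot G=r(\theta^\top\theta-G).
\end{equation}

\begin{proposition}\label{prop:limit}
Let $n\to\infty$ with $m$, $K$ and $\theta^{(0)}$ fixed. Suppose that $n^{-2}F^\top WF\to A$, $h\to0$ and $\max_j|p_j/h-r|\to0$. Suppose also that $\max_iD_{ii}\cdot\max_j\norm{F_j}^2=O(n)$ and $\max_\cB|\cN|=O(hn)$. Let $(\theta,G)$ solve \eqref{eq:flow} with $\theta(0)=\theta^{(0)}$ and $G(0)=\theta(0)^\top\theta(0)$. Then for each $T$ the iterates of the neighbor scheme satisfy
\[
\max_{\ell h\le T}\norm{(\theta^{(\ell)},G^{(\ell)})-(\theta(\ell h),G(\ell h))}\to0\quad\text{in probability}.
\]
\end{proposition}

For example, if every vertex has $s$ neighbors and $bs=o(n)$, then $p_j\sim bs/n$ and
\begin{equation}\label{eq:rate}
r=\lim\frac{s}{4\alpha n}.
\end{equation}
The batch size does not enter.

From now on we study \eqref{eq:flow} with $r>0$, $m>K\ge2$ and symmetric $G(0)\succeq0$. We say that the cache \emph{starts fresh} if $G(0)=\theta(0)^\top\theta(0)$, as it does in the algorithm. After rotating the features,
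\[
A=\diag(\lambda_1,\dots,\lambda_m),\qquad\lambda_1\ge\dots\ge\lambda_m,
\]
so the row $\theta_k$ is the coefficient of the $k$-th eigenvector in the embedding. As in~\cite{specnet2}, we assume $\lambda_K>\max(\lambda_{K+1},0)$. Put $\Lambda=\diag(\lambda_1,\dots,\lambda_K)$. Since $f(\theta)=\norm{A-\theta\theta^\top}^2-\norm A^2$, the global minimizers with their Gram matrices form the set of equilibria
\[
\cM=\Big\{\Big(\begin{pmatrix}\Lambda^{1/2}Q\\0\end{pmatrix},\,Q^\top\Lambda Q\Big):Q\in O(K)\Big\}.
\]
The flow commutes with the rotations $(\theta,G)\mapsto(\theta Q,Q^\top GQ)$. Its first equation gives
\begin{equation}\label{eq:Phi}
\theta(t)=e^{tA}\theta(0)\Phi(t),\qquad\dot\Phi=-\Phi G,\quad\Phi(0)=I.
\end{equation}

\begin{remark}
By \eqref{eq:Phi}, the column space of $\theta(t)$ at a finite time does not depend on the cache. The cache controls the singular values. Collapse will mean that some of them decay exponentially, so that the corresponding eigenvectors cannot be read from an embedding known to any fixed accuracy.
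\end{remark}

\section{Theoretical Analysis}\label{sec:theory}

Section~\ref{sec:global} proves global convergence for $r\ge\lambda_1-\lambda_K$. Section~\ref{sec:ladder} identifies the phantom eigenvalues and shows that this condition is sharp. Section~\ref{sec:slow} treats slow refresh. A \emph{limit point} of a solution is a point of its $\omega$-limit set.

\subsection{Global convergence}\label{sec:global}

We begin with boundedness and local stability.

\begin{lemma}\label{lem:bound}
Let $\kappa=\lambda_1+r/2$ and $E=\norm\theta^2+r^{-1}\norm{G-\kappa I}^2$. Then $\dot E\le K\kappa^2-rE$ and $G(t)\succeq e^{-rt}G(0)$. Hence every solution exists for all $t\ge0$ and enters the compact, forward invariant set
\[
\cK=\{(\theta,G):G\succeq0,\ E\le K\kappa^2/r+1\}.
\]
\end{lemma}

\begin{lemma}\label{lem:local}
Let $r_{\rm loc}=(\lambda_1-\lambda_K)^2/(\lambda_1+\lambda_K)$. If $r>r_{\rm loc}$, every solution that starts near $\cM$ converges exponentially to a point of $\cM$. If $r<r_{\rm loc}$, the pairs $(\theta(0),G(0))$ whose solutions approach $\cM$ form a null set.
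\end{lemma}

The objective need not decrease along \eqref{eq:flow}, so the global argument uses another function. Write $\theta=\binom{X}{X'}$ with $X\in\R^{K\times K}$. By \eqref{eq:Phi}, $X$ stays invertible if it starts so. In that case factor $X=LQ$, with $Q$ orthogonal and $L$ lower triangular with positive diagonal. Let $S$ and $N$ be the symmetric and skew-symmetric parts of $\Lambda-XGX^{-1}$, and set
\[
Z=X'X^{-1},\qquad V=\norm X^2-\sum_{i=1}^K\lambda_i\log L_{ii}^2+\frac1r\norm S^2 .
\]

\begin{lemma}\label{lem:lyap}
Along every solution with $X$ invertible,
\[
\dot V=-\norm{QGQ^\top-\Lambda}^2-\Big(\norm S^2+\norm N^2-\frac2r\ip{S}{[\Lambda,N]}\Big)-2\ip{S}{XX^\top Z^\top Z}.
\]
\end{lemma}

Since $\norm{[\Lambda,N]}\le(\lambda_1-\lambda_K)\norm N$, the term in parentheses is nonnegative when $r\ge\lambda_1-\lambda_K$. The matrix $Z$ decays exponentially for every $r$. These two facts lead to the first main result.

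\begin{theorem}[Global convergence]\label{thm:global}
Let $r\ge\lambda_1-\lambda_K$. If $X(0)$ is invertible, then for every $G(0)\succeq0$ the solution converges exponentially to a point of $\cM$.
\end{theorem}

\begin{remark}
Differentiating \eqref{eq:flow} gives $\ddot\theta+(rI-A)\dot\theta+\dot\theta G+\frac r4\nabla f=0$. The usual energy $\frac12\norm{\dot\theta}^2+\frac r4f$ therefore decreases when $r\ge\lambda_1$. For graphs this condition is far from sharp. If the features span the leading eigenvectors, then $\lambda_1=1$, while $\lambda_1-\lambda_K$ is the $K$-th smallest eigenvalue of the Laplacian $I-D^{-1}W$.
\end{remark}

\subsection{Phantom eigenvalues and the rank of the limit}\label{sec:ladder}

Let $\cO\in\R^{mK\times K}$ be the observability matrix of the pair $(\theta,G)$, obtained by stacking $\theta,\theta G,\dots,\theta G^{K-1}$. Its row with index $(i,j)$ is $\theta_iG^j$.

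\begin{lemma}\label{lem:ladder}
Along every solution,
\begin{equation}\label{eq:ladder}
\dot\cO=(\cD+\cR)\cO-\cO G,\qquad\cD=\diag\big(A,\,A-rI,\,\dots,\,A-(K-1)rI\big),
\end{equation}
where the block $(j,l)$ of $\cR$ is $r\,\theta G^{j-1-l}\theta^\top$ for $0\le l<j<K$ and is zero otherwise.
\end{lemma}

Thus $\cO$ obeys the same equation as $\theta$, with $A$ replaced by a triangular matrix whose diagonal entries are $\lambda_i-jr$. We call these $mK$ entries the \emph{ladder}, and those with $j\ge1$ \emph{phantom eigenvalues}. List the ladder with multiplicity as $\nu_1\ge\nu_2\ge\cdots$, and put $\Gamma_d=\nu_1+\dots+\nu_d$. Note that $\nu_K\ge\lambda_K>0$. A \emph{$K$-sum} is a sum of $K$ ladder entries with distinct indices.

The next definition says that the column space of $\cO$ follows the top of the ladder. Put
\[
w=\wedge^K\cO,\qquad\tau(t)=\int_0^t\tr G,\qquad z=e^{\tau}w.
\]
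Call $\mu$ \emph{admissible} if $\Gamma_{K-1}<\mu<\Gamma_K$ and every $K$-sum smaller than $\Gamma_K$ is smaller than $\mu$. Call a solution \emph{dominant} if, for some admissible $\mu$, some $c>0$ and some $T$,
\begin{equation}\label{eq:dominant}
\norm{z(t)}\ge c\,e^{\mu(t-s)}\norm{z(s)}>0\qquad\text{for all }t\ge s\ge T.
\end{equation}

\begin{proposition}\label{prop:dominant}
Every dominant solution has the following properties.
\begin{enumerate}
\item[(a)] If $\lambda_k<\nu_K$, then $\theta_k\to0$ exponentially.
\item[(b)] If $r<\lambda_1-\lambda_K$, then $\det(\theta^\top\theta)\to0$ exponentially.
\item[(c)] At every limit point, $\cO$ has rank $K$ and $G$ is positive definite.
\item[(d)] At every limit point, the rows $\theta_k$ with $\lambda_k>\nu_{K+1}$ are linearly independent.
\end{enumerate}
\end{proposition}

\begin{theorem}[Rank of the limit]\label{thm:rank}
Fix $r>0$. There is a nonzero polynomial $\pi$ on $\R^{m\times K}$ with the following property. If $\pi(\bar\theta)\ne0$, the solution with $\theta(0)=\rho\bar\theta$ and a fresh cache is dominant for all $\rho\ge\rho_0$. The constant $\rho_0$ can be chosen uniformly on compact subsets of $\{\pi\neq0\}$.

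If moreover $\nu_K>\nu_{K+1}$, then at every limit point of such a solution the columns of $\theta$ span exactly the first $k_\star(r)$ eigenvectors of $A$, with $k_\star$ as in \eqref{eq:kstar}, while $G$ has rank $K$.
\end{theorem}

The theorem applies with probability tending to one to a Gaussian initialization of growing variance. When $\lambda_1,\dots,\lambda_K$ are distinct, the tie $\nu_K=\nu_{K+1}$ occurs for only finitely many $r$. The next statement needs no assumption on ties.

\begin{corollary}[Sharp threshold]\label{cor:sharp}
Let the cache start fresh. Then $\theta(t)$ converges to a global minimizer of $f$ for almost every $\theta(0)$ if and only if $r\ge\lambda_1-\lambda_K$.
\end{corollary}

\subsection{Slow refresh}\label{sec:slow}

For small $r$, collapse does not need a large initialization.

\begin{theorem}[Collapse to rank one]\label{thm:slow}
Assume $\lambda_1>\lambda_2$.
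\begin{enumerate}
\item[(a)] Fix an initial pair for which the rows $\theta_1G^j$, $0\le j<K$, are linearly independent. With a fresh cache this holds for almost every $\theta(0)$. Then the solution is dominant for all sufficiently small $r>0$.
\item[(b)] Let $(K-1)r<\lambda_1-\lambda_2$. Along every dominant solution, $\theta_k\to0$ exponentially for $k\ge2$, and
\[
\norm{\theta_1}^2\to\Gamma_K=K\lambda_1-\binom K2r .
\]
The eigenvalues of $G$ converge to $r/2$ times the zeros of the Laguerre polynomial $L_K^{(\beta)}$, where $\beta=2\lambda_1/r-2K+1$.
\end{enumerate}
\end{theorem}

In case (b) the objective tends to $\Gamma_K(\Gamma_K-2\lambda_1)$. For $K\ge3$ and small $r$ this is positive, so the trained embedding has a larger loss than $Y=0$.

\section{Examples}\label{sec:examples}

\subsection{A spinning embedding}

Let $K=2$, $r<\lambda_1$ and $\omega^2=r(\lambda_1-r)/2$. Substitution shows that \eqref{eq:flow} is solved by $\theta_k=0$ for $k\geq2$ and
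\[
\theta_1=\sqrt{2\lambda_1-r}\,(\cos\omega t,\ \sin\omega t),\qquad
G=Q^\top\begin{pmatrix}\lambda_1&-\omega\\-\omega&\lambda_1-r\end{pmatrix}Q,\qquad
Q=\begin{pmatrix}\cos\omega t&\sin\omega t\\-\sin\omega t&\cos\omega t\end{pmatrix}.
\]
The data are embedded on a line that rotates in the plane. The cache holds outputs recorded at different angles, so it has rank two. In the unoccupied direction it reports the variance $\lambda_1-r$, which is the first phantom eigenvalue. This suppresses the second eigenvector when $\lambda_2<\lambda_1-r$.

\subsection{Equally spaced eigenvalues}

Let $K=6$ and $\lambda_i=1-0.02(i-1)$. Formula \eqref{eq:kstar} gives the following values.
\[
\begin{array}{c|cccccc}
r&(0,0.004)&[0.004,\frac1{75})&[\frac1{75},0.03)&[0.03,0.06)&[0.06,0.1)&[0.1,\infty)\\[2pt]\hline
k_\star&1&2&3&4&5&6
\end{array}
\]
Here $r_{\rm loc}=1/190$, which is $19$ times smaller than the global threshold. At $r=0.011$ the minimizers are locally stable, yet a large generic initialization keeps only two of the six eigenvectors.

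\section{Discussion}\label{sec:discussion}

In the setting of this paper, the staleness that the neighbor scheme tolerates is set by the spread of the wanted eigenvalues. The eigengap $\lambda_K-\lambda_{K+1}$ plays no part in the threshold. On an $s$-regular graph, \eqref{eq:rate} turns the threshold into the step size rule $4\alpha n(\lambda_1-\lambda_K)\le s$. Since a collapsed embedding can have a cache of full rank, rank should be monitored on freshly computed outputs.

The long-time results concern the flow \eqref{eq:flow}. Proposition~\ref{prop:limit} transfers them to the algorithm on long but finite time intervals, and we do not analyze infinite time at a fixed step size. We also do not cover trained hidden layers, unequal refresh rates or Adam. The experiments of~\cite{specnet2} remove the constant eigenvector with a second cached quantity, which we have not included. In our setting it can be removed by centering the features.

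Two questions about \eqref{eq:flow} remain open. One is whether at least $k_\star(r)$ eigenvectors survive from almost every initialization of any size. The other is to describe the limiting motion when $1<k_\star<K$.

\section{Proofs}\label{sec:proofs}

Constants denoted by $C$ may change from line to line. We use that the $\omega$-limit set of a bounded solution is compact and invariant in both time directions.

\subsection{Proof of Proposition~\ref{prop:limit}}

This is the standard fluid limit argument~\cite{darling}. Let $G^{(\ell)}$ be the cached Gram matrix before the refresh in step $\ell$. By \eqref{eq:scheme},
\begin{align*}
G^{(\ell+1)}-G^{(\ell)}&=\frac1{n^2}\sum_{j\in\cN}D_{jj}\big(Y_j^\top Y_j-\hat Y_j^\top\hat Y_j\big),\\
\theta^{(\ell+1)}-\theta^{(\ell)}&=\frac h{bn}\sum_{i\in\cB}F_i^\top\big((WF)_i\theta^{(\ell)}-D_{ii}F_i\theta^{(\ell)}G^{(\ell+1)}\big).
\end{align*}
Stop the iteration when its norm first exceeds $1+\max_{t\le T}\norm{(\theta(t),G(t))}$. Until then each cached row is $F_j$ times a bounded earlier iterate. Also $\norm{(WF)_i}\le D_{ii}\max_j\norm{F_j}$. So both increments are $O(h)$, and replacing $G^{(\ell+1)}$ by $G^{(\ell)}$ in the second costs $O(h^2)$.

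Vertex $i$ lies in $\cB$ with probability $b/n$ and in $\cN$ with probability $p_i$. Since $F^\top DF=n^2I$, the conditional mean of the increment is $h$ times the vector field \eqref{eq:flow}, up to a uniform error $o(h)$. The centered increments form a martingale whose second moment after $T/h$ steps is $O(h)$. Doob's inequality and the discrete Gr\"onwall inequality prove the claim for the stopped iteration. In particular, the probability of stopping before time $T$ tends to zero. \qed

\subsection{Proof of Theorem~\ref{thm:global}}

\begin{proof}[Proof of Lemma~\ref{lem:bound}]
The second equation of \eqref{eq:flow} gives
\begin{equation}\label{eq:Gint}
G(t)=e^{-rt}\Big(G(0)+r\int_0^te^{rs}\theta(s)^\top\theta(s)\,ds\Big)\succeq e^{-rt}G(0).
\end{equation}
In $\dot E$ the two terms $\pm2\ip{G}{\theta^\top\theta}$ cancel, leaving
\[
\dot E=2\tr\theta^\top(A-\kappa I)\theta-2\ip{G-\kappa I}{G}
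\le-r\norm\theta^2-\norm{G-\kappa I}^2-\norm G^2+K\kappa^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Linearize at the point of $\cM$ with $Q=I$, and denote the variations of $X,X',G$ by $x,x',g$. The entries of $x'$ decouple, with the negative eigenvalues $\lambda_l-\lambda_j$, $j\le K<l$. The other variables satisfy
\[
\dot x=[\Lambda,x]-\Lambda^{1/2}g,\qquad\dot g=r(\Lambda^{1/2}x+x^\top\Lambda^{1/2}-g).
\]
This system splits into the blocks $(x_{ii},g_{ii})$ and $(x_{ij},x_{ji},g_{ij})$, $i<j$. Their characteristic polynomials are
\[
\zeta^2+r\zeta+2r\lambda_i\qquad\text{and}\qquad
\zeta\big(\zeta^2+r\zeta+r(\lambda_i+\lambda_j)-(\lambda_i-\lambda_j)^2\big).
\]
The ratio $(\lambda_i-\lambda_j)^2/(\lambda_i+\lambda_j)$ is largest for $(i,j)=(1,K)$.

Where $X=LQ$ is invertible, $Q$ and $u=(\theta Q^\top,QGQ^\top)$ are smooth coordinates, and $\cM$ corresponds to a single value $u_\star$. By rotation symmetry the flow has the form $\dot u=\phi(u)$, $\dot Q=\Omega(u)Q$, with $\phi(u_\star)=0$ and $\Omega(u_\star)=0$. The Jacobian of $\phi$ at $u_\star$ has the eigenvalues found above, with $\binom K2$ zeros removed.

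If $r>r_{\rm loc}$, all of them have negative real part. Then $u\to u_\star$ exponentially from nearby points, and $Q$ converges exponentially as well. If $r<r_{\rm loc}$, one of them is positive. By the center-stable manifold theorem \cite[Theorem~III.7]{shub}, the points whose forward orbits stay near $u_\star$ lie in a $C^1$ submanifold of positive codimension. A solution that approaches $\cM$ lies in this null set at some integer time. Each time-$t$ map is a diffeomorphism onto its image, so the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lyap}]
Put $P=XX^\top$, $B=XGX^{-1}$ and $\xi=\Lambda-B=S+N$. Then $\dot X=\xi X$ and $\theta^\top\theta=X^\top(I+Z^\top Z)X$. Hence $\dot B=[\xi,B]+r(P+PZ^\top Z-B)$. Since $[\xi,B]=-[\Lambda,\xi]$, this reads
\[
\dot\xi=[\Lambda,\xi]-r\xi+r(\Lambda-P)-rPZ^\top Z.
\]
We have $\frac d{dt}\norm X^2=2\ip SP$ and $\frac d{dt}\norm S^2=2\ip S{\dot\xi}$. The symmetric part of $[\Lambda,\xi]$ is $[\Lambda,N]$. Therefore
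\begin{equation}\label{eq:V1}
\frac d{dt}\Big(\norm X^2+\frac1r\norm S^2\Big)=2\ip S\Lambda-2\norm S^2+\frac2r\ip S{[\Lambda,N]}-2\ip S{PZ^\top Z}.
\end{equation}
As $B$ is similar to the symmetric matrix $G$,
\begin{equation}\label{eq:V2}
\norm G^2=\tr B^2=\norm\Lambda^2-2\ip S\Lambda+\norm S^2-\norm N^2.
\end{equation}
Put $H=QGQ^\top$. Inserting $X=LQ$ into $\dot X=\Lambda X-XG$ gives
\begin{equation}\label{eq:LQ}
L^{-1}\dot L+\dot QQ^\top=L^{-1}\Lambda L-H.
\end{equation}
The matrix $\dot QQ^\top$ is skew-symmetric, so the diagonal of \eqref{eq:LQ} is $\dot L_{ii}/L_{ii}=\lambda_i-H_{ii}$. Thus
\begin{equation}\label{eq:V3}
\frac d{dt}\sum_i\lambda_i\log L_{ii}^2=2\norm\Lambda^2-2\ip\Lambda H.
\end{equation}
Use \eqref{eq:V2} to eliminate $2\ip S\Lambda$ from \eqref{eq:V1}, and subtract \eqref{eq:V3}. Since $\norm G=\norm H$, this is the stated identity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
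Let $\gamma=\lambda_K-\lambda_{K+1}$ and $\Lambda'=\diag(\lambda_{K+1},\dots,\lambda_m)$. By \eqref{eq:Phi}, $Z(t)=e^{t\Lambda'}Z(0)e^{-t\Lambda}$, so $\norm{Z(t)}\le Ce^{-\gamma t}$. Let $V_0=\sum_{i\le K}(\lambda_i-\lambda_i\log\lambda_i)$. Since $\norm X^2\ge\sum_iL_{ii}^2$, we have $V-V_0\ge\norm S^2/r$. The matrix $X$ is bounded by Lemma~\ref{lem:bound}. So Lemma~\ref{lem:lyap} and $r\ge\lambda_1-\lambda_K$ give
\[
\dot V\le-\norm{H-\Lambda}^2+Ce^{-2\gamma t}(1+V-V_0).
\]
By Gr\"onwall's inequality $V$ is bounded, and then $\int_0^\infty\norm{H-\Lambda}^2<\infty$. Boundedness of $V$ keeps each $L_{ii}$ away from zero. The solution thus stays in a compact subset of $\{\det X\ne0\}$, on which $\dot H$ is bounded. It follows that $H\to\Lambda$.

Consider a solution inside the $\omega$-limit set. It has $X$ invertible, $X'=0$ and $H\equiv\Lambda$. By \eqref{eq:LQ} the skew-symmetric matrix $\dot QQ^\top$ is lower triangular, hence zero. So $G=Q^\top\Lambda Q$ is constant, and \eqref{eq:flow} gives $X^\top X=G$, that is, $L^\top L=\Lambda$. Then $L^\top=\Lambda L^{-1}$ is both upper and lower triangular, and $L=\Lambda^{1/2}$. The $\omega$-limit set therefore lies in $\cM$. Since $r>r_{\rm loc}$, Lemma~\ref{lem:local} completes the proof.
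\end{proof}

\subsection{Proof of Proposition~\ref{prop:dominant}}

\begin{proof}[Proof of Lemma~\ref{lem:ladder}]
By the product rule,
\begin{align*}
\frac d{dt}(\theta G^j)&=(A\theta-\theta G)G^j+r\sum_{l<j}\theta G^{j-1-l}(\theta^\top\theta-G)G^l\\
&=(A-jrI)\theta G^j+\sum_{l<j}\big(r\theta G^{j-1-l}\theta^\top\big)\theta G^l-(\theta G^j)G.\qedhere
\end{align*}
\end{proof}

We need two elementary facts about triangular systems.

\begin{lemma}\label{lem:tri}
Let $\dot x=(\Delta+R(t))x$ for $t\ge T$, where $\Delta$ is constant and diagonal, $R(t)$ is strictly lower triangular, and $\norm{R(t)}\le M$.
\begin{enumerate}
\item[(i)] For each $\epsilon>0$, $\norm{x(t)}\le C_\epsilon e^{(\max_a\Delta_{aa}+\epsilon)(t-T)}\norm{x(T)}$.
\item[(ii)] Suppose $|\Delta_{aa}-\mu|\ge\eta>0$ for all $a$. Split $x=x_++x_-$ into the coordinates with $\Delta_{aa}>\mu$ and with $\Delta_{aa}<\mu$. There is $\chi>0$, depending only on $M$, $\eta$ and the dimension, such that $\norm{x_-(T)}\le\chi\norm{x_+(T)}$ implies $\norm{x(t)}\ge\chi e^{\mu(t-s)}\norm{x(s)}$ for all $t\ge s\ge T$.
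\end{enumerate}
\end{lemma}

\begin{proof}
Replace $x_a$ by $\delta^ax_a$ with $0<\delta<1$. This leaves $\Delta$ unchanged and makes $\norm R\le\delta M$, which proves (i). For (ii), choose $\delta M\le\eta/2$ and work in the new coordinates. The function $q=\norm{x_+}^2-\norm{x_-}^2$ satisfies $\dot q\ge2\mu q+\eta\norm x^2$. So $q\ge0$ persists if it holds at time $T$, which is the case for small $\chi$. Then $\norm x\le\sqrt2\norm{x_+}$, and
\[
\frac d{dt}\norm{x_+}^2\ge2(\mu+\eta)\norm{x_+}^2-\eta\norm x\norm{x_+}\ge2\mu\norm{x_+}^2 .
\]
Returning to the old coordinates changes only the constants.
\end{proof}

Let $\dot\Psi=(\cD+\cR)\Psi$ with $\Psi(0)=I$. By \eqref{eq:ladder} and $\det\Phi=e^{-\tau}$,
\begin{equation}\label{eq:factor}
\cO(t)=\Psi(t)\cO(0)\Phi(t),\qquad z(t)=\wedge^K\big(\Psi(t)\cO(0)\big).
\end{equation}
The matrix $\wedge^d\Psi$ solves the linear system whose coefficient is the $d$-th additive compound of $\cD+\cR$. Its rows and columns are indexed by $d$-sets of indices $(i,j)$. Its diagonal entries are the corresponding sums of ladder entries. Each nonzero off-diagonal entry is, up to sign, an entry of $\cR$, and replaces one index by an index with larger $j$. Ordering the $d$-sets by $\sum j$ puts the system in the form of Lemma~\ref{lem:tri}. Hence, along every solution,
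\begin{equation}\label{eq:upper}
\norm{\wedge^d\Psi(t)}\le C_\epsilon e^{(\Gamma_d+\epsilon)t},\qquad1\le d\le K,
\end{equation}
and Lemma~\ref{lem:tri}(ii) applies to $z$.

We now prove the four parts of the proposition, with $\mu,c,T$ as in \eqref{eq:dominant}.

\medskip\noindent\emph{Part (a).}
The product of the $K$ singular values of $\Psi(t)\cO(0)$ is $\norm{z(t)}\ge e^{\mu t}/C$. By \eqref{eq:upper} with $d=K-1$, the smallest one is at least $e^{(\mu-\Gamma_{K-1}-\epsilon)t}/C_\epsilon$. Since $\cO(t)$ is bounded, \eqref{eq:factor} gives
\[
\norm{\Phi(t)}\le C_\epsilon e^{-(\mu-\Gamma_{K-1}-\epsilon)t}.
\]
If $\lambda_k<\nu_K$, then $\Gamma_{K-1}+\lambda_k$ is a $K$-sum below $\Gamma_K$, hence below $\mu$. So $\theta_k(t)=e^{\lambda_kt}\theta_k(0)\Phi(t)$ decays exponentially.

\medskip\noindent\emph{Part (b).}
Since $w$ is bounded, \eqref{eq:dominant} gives $e^{-\tau(t)}\le Ce^{-\mu t}$. By \eqref{eq:Phi},
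\[
\det(\theta^\top\theta)^{1/2}=\norm{\wedge^K\theta}\le Ce^{(\tr\Lambda-\mu)t}.
\]
If $r<\lambda_1-\lambda_K$, replacing $\lambda_K$ by $\lambda_1-r$ increases the $K$-sum $\tr\Lambda$. So $\tr\Lambda<\Gamma_K$, and therefore $\tr\Lambda<\mu$.

\medskip\noindent\emph{Part (c).}
The set $\cK_0=\cK\cap\{w=0\}$ is compact, and it is forward invariant by \eqref{eq:factor}. Write $\tau_x$ for the function $\tau$ of the solution starting at $x$, and fix $\mu'\in(\Gamma_{K-1},\mu)$. We claim that there is $t_0$ with
\begin{equation}\label{eq:boundary}
\tau_x(t)\le\mu't\qquad\text{for all }x\in\cK_0,\ t\ge t_0 .
\end{equation}

Suppose not. Then the occupation measures of longer and longer orbit segments accumulate at an invariant probability measure on $\cK_0$ under which $\tr G$ has mean at least $\mu'$. By Birkhoff's ergodic theorem and Poincar\'e's recurrence theorem, there is a recurrent point $x\in\cK_0$ with $\lim_t\tau_x(t)/t\ge\mu'$.

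Let $d<K$ be the rank of $\cO$ at $x$. The kernel of $\cO$ lies in $\ker\theta$, and it is $G$-invariant by the Cayley--Hamilton theorem. After a rotation we may therefore assume $\theta=(\theta',0)$ and $G=G'\oplus G''$, where $\theta'$ has $d$ columns. The flow preserves this form, with $G''(t)=e^{-rt}G''(0)$. If $d=0$, then $\tau_x$ is bounded, a contradiction. Otherwise $\Phi=\Phi'\oplus\Phi''$ with $\det\Phi'\le Ce^{-\tau_x}$. By \eqref{eq:factor} and \eqref{eq:upper}, the first $d$ columns $\cO'$ of $\cO$ satisfy
\[
\norm{\wedge^d\cO'(t)}\le C_\epsilon e^{(\Gamma_d+\epsilon)t-\tau_x(t)}.
\]
Along a sequence of return times the left side tends to $\norm{\wedge^d\cO'(0)}>0$. Hence $\lim_t\tau_x(t)/t\le\Gamma_d\le\Gamma_{K-1}<\mu'$. This contradiction proves \eqref{eq:boundary}.

Choose $t_1\ge\max(t_0,1)$ with $ce^{(\mu-\mu')t_1}>1$. By compactness there is $\delta>0$ such that $ce^{\mu t_1-\tau_x(t_1)}\ge1$ for all $x\in\cK$ with $\norm{w}\le\delta$. Increase $T$ so that our solution lies in $\cK$ from time $T$ on. For $s\ge T$, \eqref{eq:dominant} now gives $\norm{w(s+t_1)}\ge\norm{w(s)}$ whenever $\norm{w(s)}\le\delta$. Since $\tr G$ is bounded, it also gives $\norm{w(s+u)}\ge c_1\norm{w(s)}$ for all $0\le u\le t_1$, with a fixed $c_1>0$. By induction over the times $T+jt_1$,
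\[
\inf_{t\ge T}\norm{w(t)}\ge c_1\min\big(\norm{w(T)},c_1\delta\big)>0 .
\]
So $\cO$ has rank $K$ at every limit point.

The solution through a limit point is bounded on all of $\R$, so $G(0)=r\int_{-\infty}^0e^{rs}\theta^\top\theta\,ds$ there. If $G(0)v=0$, then $\theta(0)v=0$, hence $\cO v=0$ and $v=0$.

\medskip\noindent\emph{Part (d).}
By (c) and continuous dependence on initial data, every solution in the $\omega$-limit set satisfies \eqref{eq:dominant} with the same $\mu,c$ and with $T=0$. Suppose that $a^\top\theta(0)=0$ for one of them, where $a\ne0$ is supported on $\{k:\lambda_k>\nu_{K+1}\}$. By \eqref{eq:Phi}, $a^\top e^{-tA}\theta(t)=0$ for all $t$. Let $\lambda$ be the smallest $\lambda_k$ with $a_k\ne0$. Then $e^{\lambda t}e^{-tA}a$ tends to an eigenvector $a'$ of $A$ with eigenvalue $\lambda$, and $a'^\top\theta=0$ at some limit point.

An orthogonal change of basis in this eigenspace preserves the flow and $\norm w$. We may thus assume that $\theta_k=0$ at this limit point, with $\lambda_k=\lambda>\nu_{K+1}$. That row stays zero, and deleting it gives a bounded solution of \eqref{eq:flow} with $m-1$ rows. Estimate \eqref{eq:upper} for the smaller system yields $\norm{z(t)}\le C_\epsilon e^{(\Gamma'+\epsilon)t}$, where $\Gamma'$ is a $K$-sum that omits the index $(k,0)$. A $K$-sum equal to $\Gamma_K$ contains every entry larger than $\nu_{K+1}$. So $\Gamma'<\Gamma_K$, hence $\Gamma'<\mu$, contradicting \eqref{eq:dominant}. \qed

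\subsection{Proofs of Theorem~\ref{thm:rank} and Corollary~\ref{cor:sharp}}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
\emph{The polynomial.} Let $\cT$ be a set of $K$ ladder indices with sum $\Gamma_K$. It has the form $\{(i,j):j<k_i\}$ with $\sum_ik_i=K$. Let $\bar\cO$ be the matrix $\cO$ of the pair $(\bar\theta,\bar\theta^\top\bar\theta)$, and let $\pi(\bar\theta)$ be its minor on the rows $\cT$.

To see that $\pi\ne0$, give each $i$ with $k_i\ge1$ a set of $k_i$ rows containing row $i$, and a set of $k_i$ columns. Choose these sets disjoint for different $i$. Let $\bar\theta$ vanish outside the resulting blocks. In block $i$, with row $i$ listed first, put $J_i^{1/2}$, where $J_i$ is positive definite and tridiagonal with nonzero off-diagonal entries. The rows $e_1^\top J_i^{\,j}J_i^{1/2}$, $j<k_i$, are independent, so $\pi(\bar\theta)\ne0$.

\smallskip\emph{The interval $[0,\rho]$.} Let $\bar\theta$ range over a compact subset of $\{\pi\ne0\}$. The constants below are uniform in $\bar\theta$ and $\rho\ge1$. Since $\bar\theta v=0$ implies $\bar\cO v=0$, we have $\bar\theta^\top\bar\theta\succeq c_0I$ with $c_0>0$. By \eqref{eq:Gint}, $G(t)\succeq c_0\rho^2e^{-rt}I$. Inserting this into the equation for $\norm\theta^2$ gives, for some $c_2>0$,
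\[
\norm{\theta(t)}^2\le C\rho^2\exp\big(2\lambda_1t-c_2\rho^2\min(t,1)\big).
\]
Integrate over $[0,1]$ and $[1,\rho]$ separately, and then use \eqref{eq:Gint}. For each fixed $a$ we obtain
\begin{equation}\label{eq:early}
\int_0^\rho e^{at}\norm{\theta(t)}^2dt\le C_a,\qquad\norm{G(t)}\le C\rho^2e^{-rt}\quad(0\le t\le\rho).
\end{equation}
In particular $(\theta(\rho),G(\rho))\to(0,0)$ as $\rho\to\infty$. For large $\rho$ the solution therefore lies in $\cK$ for all $t\ge\rho$, and there $\cR$ has a bound independent of $\rho$.

Let $\Sigma$ be the diagonal matrix that multiplies block $j$ by $\rho^{2j}$, so that $\cO(0)=\rho\Sigma\bar\cO$. Write $\Psi=\Sigma e^{t\cD}\Xi\Sigma^{-1}$. Then
\[
\dot\Xi=e^{-t\cD}\Sigma^{-1}\cR\Sigma e^{t\cD}\,\Xi,\qquad\Xi(0)=I.
\]
On $[0,\rho]$, the block $(j,l)$ of $\Sigma^{-1}\cR\Sigma$ has norm at most $r\rho^{-2(j-l)}\norm\theta^2\norm G^{j-1-l}\le C\rho^{-2}\norm\theta^2$. By \eqref{eq:early}, $\Xi(\rho)=I+O(\rho^{-2})$, and so
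\[
\Psi(\rho)\cO(0)=\rho\,\Sigma e^{\rho\cD}\big(\bar\cO+O(\rho^{-2})\big).
\]

\smallskip\emph{Dominance.} Fix an admissible $\mu$. For large $\rho$, the coordinate $\cT$ of $z(\rho)$ has modulus at least $\frac12|\pi(\bar\theta)|\rho^Ke^{\rho\Gamma_K}$. Each coordinate whose $K$-sum is below $\mu$ has modulus at most $C\rho^{K+2K^2}e^{\rho\mu}$. Hence $\norm{z_-(\rho)}/\norm{z_+(\rho)}\to0$. Lemma~\ref{lem:tri}(ii) with $T=\rho$ shows that the solution is dominant for large $\rho$.

\smallskip\emph{The rank.} If $\nu_K>\nu_{K+1}$, Proposition~\ref{prop:dominant} shows that at a limit point the rows with $\lambda_k\ge\nu_K$ are independent, the other rows vanish, and $G\succ0$. Now $\lambda_k\ge\nu_K$ holds exactly when fewer than $K$ ladder entries exceed $\lambda_k$. The number of such entries is $\sum_{i<k}\min\big(K,\lceil(\lambda_i-\lambda_k)/r\rceil\big)$. This gives \eqref{eq:kstar}.
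\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
If $r\ge\lambda_1-\lambda_K$, apply Theorem~\ref{thm:global}. Otherwise Theorem~\ref{thm:rank} gives a nonempty open set of $\theta(0)$ with dominant solutions. For these, $\det(\theta^\top\theta)\to0$ by Proposition~\ref{prop:dominant}(b), whereas this determinant equals $\det\Lambda>0$ at every minimizer.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:slow}}

\emph{Part (a).} With a fresh cache, the hypothesis says that a certain polynomial in $\theta(0)$ does not vanish. This polynomial is nonzero by the block construction above, with $k_1=K$.

Put $g=\lambda_1-\lambda_2$, $\mu=K\lambda_1-g/2$ and $\cT=\{(1,j):j<K\}$. For small $r$, the sum over $\cT$ is at least $\mu+g/4$. All other $K$-sums are at most $\mu-g/2$, and so is $\Gamma_{K-1}$ because $\lambda_2>0$. Thus $\mu$ is admissible. By Lemma~\ref{lem:bound}, $rE(t)\le\max(rE(0),K\kappa^2)$. Hence $r\norm\theta^2$ and $\norm G$, and with them $\cR$, are bounded uniformly in $t\ge0$ and $r\le1$. So Lemma~\ref{lem:tri}(ii) applies to $z$ with $\eta=g/4$ and a constant $\chi$ independent of $r$.

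On a fixed interval $[0,T]$ we have $\norm{\theta(t)}\le e^{\lambda_1T}\norm{\theta(0)}$, so $\cR=O(r)$ there. As $r\to0$, therefore, $\Psi(T)\to\diag(e^{TA},\dots,e^{TA})$, and
\[
\limsup_{r\to0}\frac{\norm{z_-(T)}}{\norm{z_+(T)}}\le e^{-gT}\frac{\norm{z_-(0)}}{\norm{z_+(0)}}.
\]
Here $z_+(0)\ne0$ by hypothesis. Choose $T$ so that the right side is below $\chi$. Then the solution is dominant for all small $r$.

\medskip\noindent\emph{Part (b).} Now $\nu_j=\lambda_1-(j-1)r$ for $j\le K$, and $\nu_K>\lambda_2$. By Proposition~\ref{prop:dominant}, the rows $\theta_k$ with $k\ge2$ decay exponentially. On the $\omega$-limit set they vanish, and the square matrix $\cO_1$ with rows $\theta_1G^j$ is invertible. We work on this set.

Factor $\cO_1=LQ$ as before. The rows of $Q$ are the Lanczos vectors of $G$ started at $\theta_1$. So $\theta_1=L_{11}e_1^\top Q$, and $J=QGQ^\top$ is tridiagonal with $J_{j,j+1}=L_{j+1,j+1}/L_{jj}>0$. Put $\Omega=\dot QQ^\top$. By \eqref{eq:ladder}, the matrix $L^{-1}\dot L+\Omega+J$ is lower triangular with diagonal $\nu_1,\dots,\nu_K$. Hence
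\[
\dot L_{jj}/L_{jj}=\nu_j-J_{jj},\qquad\Omega_{jl}=-J_{jl}\quad(j<l).
\]
The equation for $G$ becomes $\dot J=[\Omega,J]+r(L_{11}^2e_1e_1^\top-J)$. Introduce
\[
v_j=J_{jj}-\nu_j,\qquad u_1=rL_{11}^2,\qquad u_j=2J_{j-1,j}^2\ \ (2\le j\le K),\qquad u_j^\star=r\sum_{l=j}^K\nu_l>0,
\]
with $v_0=u_{K+1}=u_{K+1}^\star=0$. The equations for $L_{jj}$ and $J_{jj}$ then read
\[
\dot u_j=2u_j(v_{j-1}-v_j),\qquad\dot v_j=(u_j-u_j^\star)-(u_{j+1}-u_{j+1}^\star)-rv_j,\qquad1\le j\le K.
\]
This is a Toda lattice with friction. Summation by parts shows that
\[
\mathcal H=\sum_{j=1}^K\big(v_j^2+u_j-u_j^\star\log u_j\big)\qquad\text{satisfies}\qquad\dot{\mathcal H}=-2r\sum_{j=1}^Kv_j^2 .
\]
Take a point of the compact $\omega$-limit set at which $\mathcal H$ is largest. Along its backward orbit $\mathcal H$ is constant, so $v\equiv0$, and the equations for $\dot v_j$ give $u=u^\star$. But $(u^\star,0)$ is the unique minimizer of $\mathcal H$. Hence $(u,v)=(u^\star,0)$ on the whole $\omega$-limit set.

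It follows that $\norm{\theta_1}^2\to u_1^\star/r=\Gamma_K$, and that $J$ is the same matrix at all limit points. Number its rows in reverse order by $i=K-j\in\{0,\dots,K-1\}$, and note that $\beta=2\nu_K/r-1$. Its $i$-th diagonal entry is $\frac r2(2i+\beta+1)$. The square of the entry joining $i-1$ and $i$ is
\[
\frac r2\Big(i\nu_K+\binom i2r\Big)=\frac{r^2}4\,i(i+\beta).
\]
The monic Laguerre polynomials with parameter $\beta$ satisfy $P_{i+1}=(x-2i-\beta-1)P_i-i(i+\beta)P_{i-1}$. So the characteristic polynomial of $2J/r$ is $P_K$, as claimed. \qed

\end{document}
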